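# A short convergence proof for a corrected subspace inertial method for monotone equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The global convergence theorem of Kimiaei, Ibrahim and Ghaderi for their subspace inertial line search algorithm (`SILSA`) is false as stated. With the default parameters, the algorithm stalls on a strongly monotone affine equation, because its initial trial steps $\delta_k$ decay geometrically. We give a short proof of a corrected theorem. Suppose that the mapping is continuous, monotone and has a zero, that the inertial displacements are summable (as the original analysis also requires), and that $\sum\delta_k^2=\infty$. Then the iterates of every infinite run converge to a zero. A positive floor on $\delta_k$ ensures the last condition, while every prescribed square-summable sequence of trial steps fails on some problem. The proof needs neither a Lipschitz constant nor an upper bound on the search directions.

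**KEYWORDS**

Monotone equations; derivative-free projection method; inertial technique; global convergence; counterexample

## 1. Introduction

We consider the system

$$F(x)=0,\qquad x\in\mathbb R^n, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone. Throughout, $\|\cdot\|$ denotes the Euclidean norm.

Solodov and Svaiter [2] solve (1) by combining a line search with a projection onto a separating hyperplane. Their scheme has since been used with conjugate gradient directions [3] and with inertial steps [4]. Kimiaei, Ibrahim and Ghaderi [1] added an inertial point built from stored iterates and an adaptive initial trial step $\delta_k$, and called the result `SILSA`.

Their main result, [1, Theorem 4.3], concerns a monotone, continuously differentiable, Lipschitz continuous $F$ that has a zero. It asserts that at least one of the three residual sequences of `SILSA` tends to zero, and that the iterates converge to a solution.

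The usual proof of such a statement assumes that the residuals stay away from zero, bounds the directions from above, and obtains a contradiction from the line search. The shortest versions known to us rely on a bound on the directions. Jin, Wang and Deng [5, Theorem 4.1] assume one. Hamiss, Alshahrani and Syed [6, Theorem 1] use one to extract a convergent subsequence of directions. Kimiaei, Shabani and Breuß [7] enforce one by rescaling and correcting the direction. The direction of `SILSA` has no such safeguard, so this route requires an additional argument, such as the contraction estimate of Zhang, Zhou and Li [8].

### 1.1. Contribution

**Theorem 4.3 of [1] cannot be proved as stated, because both of its assertions are false** (Proposition 5.1). The lower bound on the step size in [1, Proposition 4.2(ii)] is derived from a rejected trial step. It is then applied to all iterations, including those that accept the first trial $\delta_k$. But $\delta_k$ can be halved at every iteration.

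We prove the full conclusion of that theorem under one added hypothesis, $\sum\delta_k^2=\infty$ (Theorem 4.2). We keep a weaker form of the summability condition [1, (18)] on the inertial steps, and we drop differentiability and Lipschitz continuity. Proposition 5.2 shows that the added hypothesis is the weakest possible condition on the sequence $\{\delta_k\}$ alone.

The proof follows the *slope* $\tau_k$, which is the component of the negative residual along the search direction. The line search forces $\inf\tau_k=0$. One inequality then shows that the residual is small whenever $\tau_k$ reaches a new minimum. This removes the need to bound the directions. The complete argument consists of Lemma 3.1, Lemma 4.1 and the proof of Theorem 4.2, and it uses no cited result.

Several ingredients are classical. The projection estimate is from [2], and its use with summable errors is the quasi-Fejér argument [9]. The slope is the quantity in Zoutendijk's condition [10], and Dai and Yuan [11] used a recursion for it in minimization. We have not seen the choice of indices at which it reaches a new minimum used for projection methods.

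### 1.2. Organization of the paper

Section 2 fixes the assumptions and recalls the line search and the projection. Section 3 describes the algorithm and proves the slope inequality. Section 4 contains the convergence proof, followed by an iteration bound for Lipschitz mappings when $\delta_k$ has a floor. Section 5 gives the counterexamples, and Section 6 concludes.

## 2. Preliminaries

We use the following assumptions, which are implied by those of [1].

**(A1)** $F$ is continuous.

**(A2)** $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y\in\mathbb R^n$.

**(A3)** The system (1) has a solution.

### 2.1. Line search

Fix $\sigma>0$ and $0<r<1$. Iteration $k$ starts from a point $w_k$ with $F_k:=F(w_k)\ne0$, a direction $d_k$ with $F_k^Td_k<0$, and a trial step $\delta_k>0$. The step size $\alpha_k$ is the first $\alpha$ among $\delta_k,r\delta_k,r^2\delta_k,\dots$ that satisfies

$$-F(w_k+\alpha d_k)^Td_k\ge\sigma\alpha\|F(w_k+\alpha d_k)\|\,\|d_k\|^2. \tag{2}$$

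Define the unit direction and the slope by

$$u_k:=d_k/\|d_k\|,\qquad \tau_k:=-F_k^Tu_k\in(0,\|F_k\|].$$

In terms of the length $\ell=\alpha\|d_k\|$, condition (2) reads

$$-F(w_k+\ell u_k)^Tu_k\ge\sigma\ell\,\|F(w_k+\ell u_k)\|. \tag{3}$$

As $\ell\to0$, the two sides tend to $\tau_k>0$ and $0$, so the search is finite. Put $\ell_k:=\alpha_k\|d_k\|$ and $z_k:=w_k+\ell_ku_k$. By construction,

$$\text{either }\alpha_k=\delta_k,\text{ or (3) fails at }\ell=\ell_k/r. \tag{4}$$

### 2.2. Projection step

If $F(z_k)\ne0$, then $w_k$ is projected onto the hyperplane through $z_k$ with normal $F(z_k)$:

$$x_{k+1}:=w_k-\mu_kF(z_k),\qquad \mu_k:=\frac{F(z_k)^T(w_k-z_k)}{\|F(z_k)\|^2}. \tag{5}$$

By (3), $\mu_k>0$, and the length of this step is

$$s_k:=\|x_{k+1}-w_k\|=\ell_k\,\frac{-F(z_k)^Tu_k}{\|F(z_k)\|}\ge\sigma\ell_k^2. \tag{6}$$

## 3. The derivative-free algorithm

### 3.1. Subspace inertial point

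The method stores $m\ge2$ points as the columns of a matrix $X^k$. We initialize all columns to $x_0$, since [1] leaves unfilled columns unspecified. The iterates $x_1,\dots,x_{m-1}$ are written into the first $m-1$ columns. Each later iterate overwrites a column with the largest residual norm.

Given positive weights $\lambda_j$ with sum one and $0\le e_{\max}\le1$, set $w_0:=x_0$ and, for $k\ge1$,

$$w_k:=x_k+e_kv_k,\qquad v_k:=\sum_{j=1}^{m-1}\lambda_j(X^k_{:j+1}-X^k_{:j}),\qquad e_k:=\min\{e_{\max},\,k^{-2}\|v_k\|^{-2}\}, \tag{7}$$

with $e_k:=e_{\max}$ if $v_k=0$. Write $t_k:=\|w_k-x_k\|$.

The analysis in [1] uses the condition $\sum\|v_k\|<\infty$; see [1, (18) and the proof of Lemma 4.1]. We need only its consequence

**(C1)** $\ \sum_k t_k<\infty$.

This is a hypothesis on the run, because the estimate that (7) gives directly is only

$$t_k\le\min\{\|v_k\|,\,k^{-2}\|v_k\|^{-1}\}\le 1/k. \tag{8}$$

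Replacing $\|v_k\|^{-2}$ by $\|v_k\|^{-1}$ in (7) gives $t_k\le k^{-2}$ and makes (C1) automatic. Such safeguards are standard; compare [5, (9)].

### 3.2. Derivative-free direction

Fix $0<c<1$, and let $P_k$ be the orthogonal projector onto $F_k^\perp$. For $k\ge1$, the direction [1, (20)–(22)] can be written as

$$d_k:=-cF_k+\beta_kP_kd_{k-1},\qquad \beta_k:=-\frac{F_k^Ty_{k-1}}{F_{k-1}^Td_{k-1}},\qquad y_{k-1}:=F_k-F_{k-1}. \tag{9}$$

This is a Liu–Storey parameter [12] in the projected form used by Cheng [13]. The first direction is $d_0=-cF_0$ in [1, (20)] and $d_0=-F_0$ in [1, Algorithm 1]. Our results hold for both choices.

Since $F_k^Td_k=-c\|F_k\|^2$ for $k\ge1$, the recursion is well defined. Moreover, for all $k\ge0$,

$$\|d_k\|\ge c\|F_k\|\ge c\tau_k. \tag{10}$$

**Lemma 3.1.** *For $k\ge1$,*

$$\|F_k\|\le\tau_k+\frac{\tau_k}{\tau_{k-1}}\,\frac{\|y_{k-1}\|}{c}. \tag{11}$$

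**Proof.** We have $\|d_k\|=c\|F_k\|^2/\tau_k$ and $|\beta_k|\,\|d_{k-1}\|=|F_k^Ty_{k-1}|/\tau_{k-1}$. The triangle inequality in (9) therefore gives

$$\frac{c\|F_k\|^2}{\tau_k}\le c\|F_k\|+\frac{\|F_k\|\,\|y_{k-1}\|}{\tau_{k-1}}.$$

Multiply by $\tau_k/(c\|F_k\|)$. □

### 3.3. The algorithm and its trial steps

**Algorithm 1.** Choose $x_0$ and a tolerance $\varepsilon\ge0$. For $k=0,1,\dots$, perform the following steps.

- **(S1)** Compute $w_k$ and $d_k$ as in Sections 3.1 and 3.2.
- **(S2)** Choose $\delta_k>0$ and compute $z_k$ by the line search (2).
- **(S3)** Compute $x_{k+1}$ by (5) and update the stored points.

Stop as soon as one of $x_k,w_k,z_k$ has a residual norm that is zero or less than $\varepsilon$.

Let $f:=\frac12\|F\|^2$, $\omega>1$, $0<\gamma<1$ and $0<\delta_{\max}\le1$. `SILSA` is Algorithm 1 with $\delta_0=\delta_{\max}$ and

$$\delta_{k+1}=\begin{cases}\min\{\omega\delta_k,\delta_{\max}\}&\text{if }f(z_k)<f(w_k)-\gamma\delta_k,\\ \delta_k/\omega&\text{otherwise.}\end{cases} \tag{12}$$

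It also stops if $\delta_{k+1}\le\delta_{\min}$, but [1, Theorem 4.3] disables this test by taking $\delta_{\min}=0$.

The hypothesis missing from that theorem is

**(C2)** $\ \sum_k\delta_k^2=\infty$.

Rule (12) does not guarantee (C2). It does so once $\delta_k/\omega$ is replaced by $\max\{\delta_k/\omega,\underline\delta\}$, for a fixed $0<\underline\delta\le\delta_{\max}$. We call this variant *`SILSA` with a floor*.

## 4. Convergence analysis and complexity

### 4.1. An auxiliary result

**Lemma 4.1.** *Assume (A1)–(A3), and let $x^*$ solve (1). If iterations $0,\dots,N$ are completed and $0\le j\le N$, then*

$$\|x_{N+1}-x^*\|^2+\sum_{k=j}^Ns_k^2\le\Big(\|x_j-x^*\|+\sum_{k=j}^Nt_k\Big)^2. \tag{13}$$

**Proof.** By (A2), $F(z_k)^T(z_k-x^*)\ge0$. Hence

$$\mu_kF(z_k)^T(w_k-x^*)\ge\mu_kF(z_k)^T(w_k-z_k)=s_k^2.$$

Expanding $\|x_{k+1}-x^*\|^2$ by (5) now gives

$$\|x_{k+1}-x^*\|^2+s_k^2\le\|w_k-x^*\|^2\le(\|x_k-x^*\|+t_k)^2.$$

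For $k=j$, this is (13) with $N=j$. Suppose that (13) holds for $N-1$, with right side $B^2$ and $B\ge0$. Then $\|x_N-x^*\|\le B$, so the left side for $N$ is at most $B^2+2Bt_N+t_N^2=(B+t_N)^2$. □

### 4.2. Convergence analysis

**Theorem 4.2.** *Assume (A1)–(A3). In every infinite run of Algorithm 1 that satisfies (C1) and (C2), the sequences $\{x_k\}$, $\{w_k\}$ and $\{z_k\}$ converge to the same solution of (1). In particular,*

$$\lim_{k\to\infty}\|F(x_k)\|=\lim_{k\to\infty}\|F(w_k)\|=\lim_{k\to\infty}\|F(z_k)\|=0.$$

**Proof.** By (13) and (C1), $\{x_k\}$ is bounded and $\sum s_k^2<\infty$. Hence $\ell_k\to0$ by (6), and $\|w_{k+1}-w_k\|\le s_k+t_{k+1}\to0$. All points $w_k+\ell u_k$ with $0\le\ell\le\ell_k/r$ lie in one closed ball. On this ball, $F$ is uniformly continuous and $\|F\|\le M$ for some $M>0$. In particular, $y_k\to0$.

We claim that $\inf_k\tau_k=0$. Suppose instead that $\tau_k\ge\tau>0$ for all $k$. Since $\ell_k\to0$, uniform continuity gives, for all large $k$,

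$$-F(w_k+\ell u_k)^Tu_k\ge\tau/2\ge\sigma\ell M\qquad\text{for }0\le\ell\le\ell_k/r.$$

Thus (3) holds at $\ell_k/r$, and $\alpha_k=\delta_k$ by (4). Now (6) and (10) yield

$$s_k\ge\delta_k\|d_k\|\,\frac{\tau}{2M}\ge\frac{c\tau^2}{2M}\,\delta_k .$$

Since $\sum s_k^2<\infty$, this contradicts (C2) and proves the claim.

The slopes are positive and have infimum zero. So there are infinitely many $k\ge1$ at which $\tau_k$ is smaller than all earlier slopes, and $\tau_k\to0$ along these indices. Along them, (11) gives

$$\|F(w_k)\|\le\tau_k+\|y_{k-1}\|/c\to0.$$

Therefore $\{w_k\}$ has a cluster point $x^*$ with $F(x^*)=0$. Since $t_k\to0$, it is also a cluster point of $\{x_k\}$. For this $x^*$ and every $j$, (13) gives

$$\limsup_{N\to\infty}\|x_N-x^*\|\le\|x_j-x^*\|+\sum_{k\ge j}t_k,$$

and a suitable $j$ makes the right side arbitrarily small. Hence $x_k\to x^*$. Finally, $t_k\to0$ and $\ell_k\to0$ give $w_k\to x^*$ and $z_k\to x^*$. □

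**Corollary 4.3.** *Assume (A1)–(A3).*

**(i)** *Both assertions of [1, Theorem 4.3] hold for every infinite run of `SILSA` with a floor that satisfies [1, (18)], or just (C1).*

**(ii)** *Suppose in addition that $\|v_k\|^{-2}$ is replaced by $\|v_k\|^{-1}$ in (7). Then no hypothesis on the run is needed. For $\varepsilon>0$ the method stops, and for $\varepsilon=0$ it stops at a solution or converges to one.*

**Proof.** The floor gives (C2), and the change in (ii) gives (C1). Apply Theorem 4.2. □

### 4.3. Complexity results

The next result is not used in Theorem 4.2. It shows that, for Lipschitz $F$, the floor alone ensures termination at every positive tolerance, with (7) unchanged and without (C1).

**Proposition 4.4.** *Assume (A1)–(A3), let $F$ be $L$-Lipschitz, and let $\delta_k\ge\underline\delta>0$ for all $k$. Suppose that Algorithm 1, with $\varepsilon>0$, completes iterations $0,\dots,N$. For a solution $x^*$, put*

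$$R:=\|x_0-x^*\|+\sum_{k=0}^Nt_k,\qquad \kappa:=\min\Big\{c\underline\delta,\ \frac{r}{2L(1+2\sigma R)}\Big\}.$$

*Then*

$$N+1\le\frac{16L^2R^2}{c^2\varepsilon^2}+\frac{R^2}{\sigma^2\kappa^4\varepsilon^4}. \tag{14}$$

*Consequently, `SILSA` with a floor stops within $\mathcal O(\varepsilon^{-4}\ln^6(1/\varepsilon))$ iterations as $\varepsilon\to0$.*

**Proof.** For $k\le N$ we have $\|F_k\|\ge\varepsilon$ and, by (13), $\|w_k-x^*\|\le R$. Also $\sum_{k\le N}s_k^2\le R^2$ and $\sum_{k\le N}t_k^2\le R^2$. Hence

$$\sum_{k=1}^N\|y_{k-1}\|^2\le L^2\sum_{k=1}^N(s_{k-1}+t_k)^2\le4L^2R^2.$$

We count two kinds of indices in $\{0,\dots,N\}$.

CASE 1: $\tau_k\le\varepsilon/2$. Here $k\ge1$, because $\tau_0=\|F_0\|\ge\varepsilon$. By (11),

$$\|y_{k-1}\|\ge\frac{c\varepsilon}{2}\,\frac{\tau_{k-1}}{\tau_k}.$$

On a maximal block $i+1,\dots,j$ of such indices, the ratios $\tau_{k-1}/\tau_k$ have product $\tau_i/\tau_j>1$. By the arithmetic–geometric mean inequality, their squares sum to at least $j-i$. Summing over the blocks shows that there are at most $16L^2R^2/(c\varepsilon)^2$ such indices.

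CASE 2: $\tau_k>\varepsilon/2$. If $\alpha_k=\delta_k$, then $\ell_k\ge c\underline\delta\varepsilon$ by (10). Otherwise (3) fails at $\ell=\ell_k/r$. If $\ell\le R$, then $\|F(w_k+\ell u_k)\|\le2LR$, and the failure gives $\varepsilon/2-L\ell<2\sigma LR\ell$. Thus

$$\ell>\frac{\varepsilon}{2L(1+2\sigma R)}.$$

The same bound holds if $\ell>R$, since $\varepsilon\le\|F_0\|\le LR$. So $\ell_k\ge\kappa\varepsilon$ in all cases, and $s_k\ge\sigma\kappa^2\varepsilon^2$ by (6). There are at most $R^2/(\sigma^2\kappa^4\varepsilon^4)$ such indices.

Adding the two counts proves (14). For $N\ge1$, (8) gives $R\le\|x_0-x^*\|+1+\ln N$. For $\varepsilon\le1$, (14) then yields $N\le C\varepsilon^{-4}(1+\ln N)^6$, with $C$ independent of $N$ and $\varepsilon$. The last assertion follows. □

## 5. Counterexamples

Both mappings below satisfy all assumptions that [1] places on $F$. The first example uses the default parameters of [1, Section 5] and satisfies [1, (18)]. It therefore refutes [1, Theorem 4.3] whether or not that condition is read as a hypothesis.

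**Proposition 5.1.** *Let $c=r=\delta_{\max}=\frac12$, $\omega=2$, $\sigma=10^{-2}$, $m=10$, $e_{\max}=10^{-4}$ and $\varepsilon\le0.9$. Let the dimension, the weights and $\gamma\in(0,1)$ be arbitrary. For a unit vector $p$, put*

$$F(x):=ax-p,\qquad a:=\gamma/100,\qquad x_0:=0.$$

*Then `SILSA` with $\delta_{\min}=0$ never stops, $\sum\|v_k\|<\infty$, and*

$$\min\{\|F(x_k)\|,\|F(w_k)\|,\|F(z_k)\|\}\ge0.96\qquad\text{for all }k.$$

**Proof.** All vectors generated are multiples of $p$, so we identify them with real numbers. Then $F(x)=ax-1$, $P_kd_{k-1}=0$ and $x_{k+1}=z_k$. On $[-4,4]$ we have $0.96\le-F\le1.04$.

Put $x_j:=0$ for $j<0$, and $v_0:=0$. We prove the following statements by induction on $k$:

- **(a)** $\delta_j=2^{-j-1}$ for $0\le j\le k$;
- **(b)** $0<x_{j+1}-x_j\le2\delta_j$ for $0\le j<k$;
- **(c)** the columns of $X^k$ are $x_{k-9},\dots,x_k$, in some order.

They hold for $k=0$. Assume them for $k$. Then $0\le x_k<2$ and

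$$|v_k|\le x_k-x_{k-9}\le2(2+2^2+\dots+2^9)\delta_k=2044\,\delta_k. \tag{15}$$

Thus $t_k\le\delta_k/4$ and $|w_k|\le3$. The direction is $-F_k/2$, or possibly $-F_0$ when $k=0$, so $0.48\le d_k\le1.04$.

The first trial point lies in $[-4,4]$, where (2) reduces to $\sigma\delta_kd_k\le1$. It is therefore accepted, and

$$x_{k+1}-x_k=(w_k-x_k)+\delta_kd_k\in[0.23\,\delta_k,\ 1.29\,\delta_k].$$

This gives (b) for $k+1$.

Since $|F|$ decreases on $[0,2]$, the overwritten column holds $x_{k-9}$. This gives (c).

Finally, $|f'|\le1.04\,a$ on $[-4,4]$, so

$$f(w_k)-f(z_k)\le1.04^2a\,\delta_k<\gamma\delta_k.$$

The test in (12) fails, which gives (a) and completes the induction.

All the points $x_k,w_k,z_k$ lie in $[-4,4]$, which proves the residual bound. Summability of $\|v_k\|$ follows from (15). □

The second example is the rotation commonly used to test methods for monotone problems. It shows that (C2) is sharp, and that the failure also occurs on a well-scaled problem.

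**Proposition 5.2.** *Let $F(x)=Jx$, where $J$ is the rotation of $\mathbb R^2$ by $\pi/2$. Take $x_0\ne0$, $e_{\max}=0$ and $\varepsilon=0$, so that (C1) holds. For any trial steps with $\sum\delta_j^2<\infty$, Algorithm 1 never stops, and*

$$\|F(z_k)\|>\|F(w_k)\|=\|F(x_k)\|\ge\|x_0\|\exp\Big(-\tfrac12\sum_{j\ge0}\delta_j^2\Big)>0\qquad\text{for all }k.$$

*Rule (12) produces such trial steps on this problem, namely $\delta_k=\delta_{\max}\omega^{-k}$.*

**Proof.** Here $w_k=x_k$. Suppose that $x_k\ne0$ and $d_k=-\theta Jx_k$ with $0<\theta\le1$, as is true for $k=0$. Since $Jx_k\perp x_k$ and $J$ is an isometry,

$$x_k^Tz_k=\|x_k\|^2,\qquad \|z_k\|^2=(1+\theta^2\alpha_k^2)\|x_k\|^2.$$

In particular, $f(z_k)>f(w_k)$, so the test in (12) fails.

The hyperplane in (5) is the line spanned by $z_k$. Hence

$$\|x_{k+1}\|^2=\frac{\|x_k\|^2}{1+\theta^2\alpha_k^2}\ge e^{-\delta_k^2}\|x_k\|^2,\qquad x_{k+1}\perp x_{k+1}-x_k.$$

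The orthogonality gives $F_{k+1}^Ty_k=0$. Thus $\beta_{k+1}=0$ and $d_{k+1}=-cJx_{k+1}$. All assertions follow by induction. □

## 6. Conclusion

The convergence theorem of [1] fails because the rule for the initial trial step can stall the method. For a continuous monotone mapping with a zero, and with summable inertial displacements, its conclusions hold whenever $\sum\delta_k^2=\infty$. No weaker condition on the trial steps alone suffices. The proof requires only the projection estimate (13) and the slope inequality (11).

For Lipschitz mappings, a floor on $\delta_k$ gives termination at every positive tolerance even without (C1). We have not determined whether the full sequence of iterates must converge when the floor is imposed, (7) is unchanged, and (C1) is not assumed.
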